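# Worst-Case and Average-Case Suboptimality of Weighted A\* on the Euclidean TSP with the Spanning Tree Heuristic

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted A\* (wA\*) with weight $W$ returns a solution whose cost, $C$, is at most $W$ times the optimal cost, $C^*$. In experiments, including experiments on random routing problems with the minimum spanning tree (MST) heuristic, $C/C^*$ is far smaller than $W$. Such experiments cannot tell whether the credit belongs to the domain and heuristic or to the way the instances were drawn, nor whether the gap survives on larger instances. This paper answers both questions for wA\* with reopening and the MST heuristic on the traveling salesman problem in the Euclidean plane. We first show that, for every $W>1$, the supremum of $C/C^*$ over all instances is exactly $W$. We then show that, for cities drawn independently and uniformly from a square, the expected value of $C/C^*$ is at most an absolute (but large) constant, for every number of cities and every weight. Finally, we show that the post hoc F bound also has bounded expectation on these random instances.

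## 1 Introduction

Weighted A\* (Pohl 1970) orders its Open list by $f^W=g+Wh$. With an admissible heuristic it guarantees $C/C^*\le W$.

Korf (1993) noticed that $C$ grows slowly with $W$ on the 15-puzzle. Holte, Majadas, Pozanco and Borrajo (2019) confirmed this in many domains, and found that $C/C^*$ seldom exceeds even $\sqrt W$. One of their examples is a set of random vehicle routing instances solved with the MST heuristic. They also located the slack in the proof that $C/C^*\le W$ and removed part of it with a post hoc bound, the F bound. Their analysis applies to every domain, so it does not say whether the slack must be large in any particular one.

We ask whether the MST heuristic itself keeps wA\*'s solutions good, or whether the randomness of the instances is needed. We study the basic routing problem, the traveling salesman problem (TSP) in the Euclidean plane. Throughout, wA\* reopens nodes, and the heuristic's tree spans the current city, the unvisited cities and the depot.

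Our first contribution (Section 3) is that the domain and heuristic give no protection: for each $W>1$ there are instances with $C/C^*$ arbitrarily close to $W$, however ties are broken. It is well known that $W$ is tight when the state space and heuristic can be designed freely. Here only the locations of the cities are chosen.

We then show (Section 4) that, for large $W$, wA\* makes a long move only when the unvisited cities in some large disc around it lie on a few paths that are short or nearly straight. Random points rarely line up like this. This gives our main result (Section 5): for independent uniform cities in a square, the expected suboptimality is bounded independently of both $W$ and the number of cities.

The closest results we know concern the nearest neighbor rule. Its worst-case ratio on $n$ cities is $\Theta(\log n)$, even in the plane (Rosenkrantz, Stearns and Lewis 1977; Hurkens and Woeginger 2004), while a packing argument gives a constant ratio on random instances (see Frieze and Pegden 2024). That argument needs every long move to start far from all unvisited cities. This fails for wA\*, which will travel a distance $W\delta$ to avoid raising $h$ by $\delta$. The probabilistic analyses of best-first search by Huyn, Dechter and Pearl (1980) and Asai (2026) concern search effort and assume independent heuristic errors.

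## 2 Preliminaries

An instance consists of a depot $o$ and $n\ge1$ other cities, all distinct points of the plane. A state $(v,U)$ gives the current city and the set of unvisited cities. A move goes to some $u\in U$ at cost $|vu|$. The search starts at $o$, and when $U$ is empty a last move returns to $o$.

$M(S)$ is the length of an MST of $S\cup\{o\}$. The heuristic is $h(v,U)=M(U\cup\{v\})$, which is consistent.

wA\* reopens a closed state when it finds a cheaper path to it, breaks ties arbitrarily, and stops when it selects the goal. It returns the chain of nodes $x_0,\dots,x_{n+1}$ that generated the goal node.

The following lemma is all we need to know about the search. It is the minimax property of best-first search (Dechter and Pearl 1985) applied to a suffix, and its proof is the argument of Hart, Nilsson and Raphael (1968).

**Lemma 1.** *Let $i\le n$. Extend $x_0,\dots,x_i$ to the goal in any way, and let $\Phi$ be the largest $f^W$-value after $x_i$ on the extension. Then $f^W(x_j)\le\Phi$ for all $j>i$.*

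*Proof:* On any iteration after $x_i$ is expanded, take the last state on the extension whose stored $g$-value is at most its cost along the extension. It comes after $x_i$. If it were closed, its successor would also qualify. It is therefore on Open, with $f^W\le\Phi$. ∎

## 3 How Close to $W$ Can $C/C^*$ Get?

**Theorem 1.** *For every $W>1$ and $\delta>0$ there is an instance in the Euclidean plane on which wA\* with reopening and the MST heuristic has $C/C^*\ge W-\delta$, however ties are broken.*

The idea is to start with points on which the nearest neighbor rule does badly, and replace each by a tiny cluster. Clearing a cluster will lower $f^W$ by just enough to pay for the trip to the next one.

A *comb* consists of a finite set $A$ of points on the horizontal axis, with leftmost point $o$ and rightmost point $e$, and *sites* $p_1,\dots,p_m$ at heights $y_j>0$. The *foot* (vertical projection) of every site is in $A$, and the foot of $p_1$ is $o$. Let
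$$p_0=o,\qquad p_{m+1}=e,\qquad \ell_i=|p_ip_{i+1}|,\qquad \Lambda=|oe|+\sum_j y_j .$$
A point of $A$ is *$i$-safe* if it is $o$ or is farther than $\ell_i$ from $p_i$.

**Lemma 2.** *For every $W>1$ there are combs with $\sum_{j\ge1}\ell_j/\Lambda$ arbitrarily large such that:*

- *(C1) for $0\le i\le m$, $p_{i+1}$ is strictly nearer to $p_i$ than $p_{i+2},\dots,p_{m+1}$ are;*
- *(C2) each site $p_j$ is at least $y_j$ from every other point of the comb;*
- *(C3) for $0\le i<j\le m$, the foot of $p_j$ lies in an interval of length at most $y_j$ (possibly 0) whose ends are $i$-safe;*
- *(C4) $\ell_j\ge Wy_j$ for $1\le j\le m$.*

The construction is in Appendix A.

*Proof of Theorem 1:* Fix such a comb and define
$$a_j=\frac{\ell_j-Wy_j}{W-1}\ge0,\qquad H=\Lambda+\sum_ja_j,\qquad \Phi=\ell_0+WH.$$
The cities are the points of $A$, with depot $o$, and one cluster per site. Cluster $j$ has $1+\lfloor a_j/\sigma\rfloor$ cities. They are consecutive points of a path that starts at $p_j$ and snakes through a square grid of spacing $\sigma$ and side $O(\sqrt\sigma)$. Below, $o(1)$ refers to $\sigma\to0$ with the comb fixed. The *image* of a city in cluster $j$ is $p_j$, and each point of $A$ is its own image.

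Consider the tour that follows the snakes in order, goes to $e$, and returns along the axis. Since $\ell_j+a_j=W(y_j+a_j)$, it has $f^W\le\Phi+o(1)$ on reaching each cluster and on reaching $e$. Along a snake or the axis, the remaining tree shrinks as fast as $g$ grows, up to $o(1)$. By Lemma 1, every node on wA\*'s solution therefore has
$$f^W\le\Phi+o(1).\tag{1}$$

We next bound $h$ from below. The MST length of a point set is $\int_0^\infty(\kappa_\tau-1)\,d\tau$, where $\kappa_\tau$ is the number of components when points at distance at most $\tau$ are joined.

Let $\bar S$ be a subset of the comb containing $e$, all $i$-safe points, and all *later* sites $p_{i+1},\dots,p_m$. Project every point of $\bar S$ except the later sites onto the axis. This divides $oe$ into gaps. At threshold $\tau$, a later site with $y_j>\tau$ is isolated, by (C2). A later site with $y_j\le\tau$ is not above the interior of a gap longer than $\tau$, by (C3). So $\kappa_\tau-1$ is at least the number of gaps longer than $\tau$ plus the number of later sites with $y_j>\tau$. Integrating gives $M(\bar S)\ge|oe|+\sum_{j>i}y_j$.

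If $S$ is a set of cities with image $\bar S$, then $\kappa_\tau(S)=|S|$ for $\tau<\sigma$, and $\kappa_\tau(S)\ge\kappa_{\tau+o(1)}(\bar S)$ for all $\tau$. Hence
$$M(S)\ge\sigma|S|+|oe|+\sum_{j>i}y_j-o(1).\tag{2}$$

We claim that, for small $\sigma$, the image of wA\*'s tour first reaches $p_1,\dots,p_{m+1}$ in this order, and that it moves to no point of $A$ before $e$. Suppose this holds up to the first arrival at $p_i$. Consider in turn the nodes that follow, up to and including the first arrival at any of $p_{i+1},\dots,p_{m+1}$. For such a node, let $z$ be the length of the image walk since it first reached $p_i$, and let $s$ be $\sigma$ times the number of moves made from the start. Then $s\le\sum_{j\le i}a_j+o(1)$.

Each move costs at least $\sigma$ plus $1-o(1)$ times the length of its image, and $g$ is bounded by (1). As long as no $i$-safe point has been removed from the heuristic's tree, (2) applies, so
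$$\begin{aligned}
g&\ge \textstyle\sum_{j<i}\ell_j+z+s-o(1),\\
h&\ge \textstyle H-\sum_{j\le i}y_j-s-o(1),\\
f^W&\ge \textstyle\sum_{j<i}\ell_j+z+WH-\sum_{1\le j\le i}\big(Wy_j+(W-1)a_j\big)-o(1)\\
&=\Phi+z-\ell_i-o(1).
\end{aligned}$$
By (1), $z\le\ell_i+o(1)$, uniformly over these nodes. So the current city is not $i$-safe, and the argument applies again to the next node.

At the last of these nodes, $z\le\ell_i+o(1)$ and (C1) force the destination to be $p_{i+1}$. No point of $A$ was visited on the way, because none lies strictly between $p_i$ and $p_{i+1}$ on the segment joining them. This proves the claim.

It follows that $C\ge\sum\ell_j+\sum a_j-o(1)\ge W\sum a_j-o(1)$. Walking twice along the axis and each vertical segment, and once along each snake, gives $C^*\le2\Lambda+\sum a_j+o(1)$. By Lemma 2, $\sum a_j/\Lambda$ can be made arbitrarily large. ∎

## 4 What Forces wA\* to Make a Long Move?

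The results in this section hold for every instance.

Suppose a tour is completed from $(v,U)$ in the order $u_0=v,u_1,\dots,u_k,u_{k+1}=o$. The *deficit* of this completion is
$$\max_{1\le j\le k+1}\Big[\sum_{l=1}^{j}|u_{l-1}u_l|-W\big(M(U)-M(U\setminus\{u_1,\dots,u_{j-1}\})\big)\Big].$$
The bracket is the $f^W$-value of the $j$th state, minus a quantity that is the same for all $j$ and all completions. Let $D(v,U)$ be the least deficit of any completion.

Let $(v_i,U_i)$ be the state of $x_i$. For $0\le i\le n$ we use:

- $d_i=|v_iv_{i+1}|$, the length of the next move;
- $D_i=D(v_i,U_i)$;
- $\nu_i$, the distance from $v_i$ to $U_i\cup\{o\}$.

By Lemma 1, the rest of wA\*'s tour has deficit exactly $D_i$. Since $M(U_i)-M(U_{i+1})\le\nu_{i+1}$, this gives
$$d_i\le D_i,\qquad D_{i+1}\le D_i-d_i+W\nu_{i+1}\quad(i<n).$$

Fix $R>0$ and let $I=\{i:D_i>R\}$. On a maximal run $a,\dots,b$ of indices in $I$, these inequalities telescope to $\sum_{i=a}^bd_i\le D_a+W\sum_{i=a+1}^b\nu_i$. If $a\ge1$, then also $D_a\le R+W\nu_a$. Therefore
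$$C\le D_0+\sum_{i=0}^n\min(D_i,R)+W\sum_{i\in I}\nu_i.\tag{3}$$

It remains to understand when $D$ can be large. A *sweep* of $U$ from $v$ is a sequence of distinct cities of $U$ such that deleting any prefix of it from $U$ leaves $M$ at most $M(U)$. Its *length* is that of the closed walk from $v$ through these cities. Its *gain* is $M(U)-M(U')$, where $U'$ is the set that remains. Following a sweep by a best completion shows that
$$D(v,U)\le\text{length}+\max\{0,\;D(v,U')-W\cdot\text{gain}\}.\tag{4}$$

The *excess* of a path is its length minus the distance between its ends. For a finite set $S$, $\mathrm{ex}(S)$ is the least excess of a path whose vertices are the points of $S$, each used once. It is 0 if $|S|\le2$. By the triangle inequality, deleting a point cannot increase it. $B(v,t)$ denotes the closed disc of radius $t$ about $v$.

**Lemma 3.** *There is an absolute constant $K\ge1$ such that, for every state $(v,U)$, every $t>0$ and every $0<\varepsilon\le1$, at least one of the following holds:*

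- *(a) $U$ has a sweep from $v$ of length at most $Kt$ and gain at least $\varepsilon t$;*
- *(b) $U\cap B(v,t)$ is a union of at most $K$ sets of excess at most $2\varepsilon t$.*

The proof is in Appendix B. We apply the lemma at increasing scales, so that each sweep pays for the next. Let $W_0=(36K)^2$. For $W\ge W_0$, let $q$ be the largest power of two not exceeding $\sqrt W$, and let $\varepsilon_W=9K/q\le1/2$.

**Lemma 4.** *Let $W\ge W_0$, and let all distances between cities, including $o$, be at most $\Delta$.*

1. *$D(v,U)\le9K\Delta$.*
2. *If $r$ is a power of two and $D(v,U)>9Kr$, then for some power of two $t$ with $r\le t<\Delta$, the set $U\cap B(v,t)$ is a union of at most $K+1$ sets of excess at most $2\varepsilon_Wt$.*

*Proof:* For part 1, use induction on $|U|$ and apply Lemma 3 with $t=\Delta$ and $\varepsilon=1$. In case (a), inequality (4) gives $D\le K\Delta+\max\{0,9K\Delta-W\Delta\}\le9K\Delta$. In case (b), $U$ lies on at most $K$ paths of length at most $3\Delta$, so $M(U)\le4K\Delta$. Root the MST at $o$ and visit $U$ in depth-first postorder. Only leaves are deleted, so $M$ never increases, and $D\le\Delta+2M(U)\le9K\Delta$.

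For part 2, let $t_j=rq^j$ and $U^0=U$. While $t_j<\Delta$ and (a) holds for $(v,U^j)$, $t_j$ and $\varepsilon_W$, delete the sweep to obtain $U^{j+1}$.

Suppose this continues until $t_J\ge\Delta$. Part 1 gives $D(v,U^J)\le9Kt_J$. Since $W\varepsilon_Wt_j\ge9Kt_{j+1}$, downward induction with (4) gives $D(v,U^j)\le9Kt_j$ for all $j\le J$. At $j=0$ this contradicts the hypothesis.

So (b) holds for some $U^j$ with $t_j<\Delta$. The cities deleted earlier lie on one path of length at most $K\sum_{l<j}t_l\le2Kt_j/q\le2\varepsilon_Wt_j$. They supply the one additional set. ∎

## 5 Why Is $W$ Loose on Random Instances?

**Theorem 2.** *There is an absolute constant $K_0$ with the following property. Fix the depot anywhere in a square and draw $n\ge1$ cities independently and uniformly from the square. Then there is a random variable $X$, depending only on the cities, with $\mathbb E X\le K_0$, such that wA\* with reopening and the MST heuristic has $C/C^*\le X$ for every $W\ge1$ and every way of breaking ties.*

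Scale the square to have area $n$, and let $\Delta=\sqrt{2n}$. The expected number of ordered $m$-tuples of distinct random cities in a region of $\mathbb R^{2m}$ is then at most the region's volume. All constants hidden by $O(\cdot)$ in this section are absolute.

We first show that paths of small excess contain few cities. This is a first-moment estimate of the kind used in "connect the dots" problems (Arias-Castro et al. 2005). For a square cell $Q$ of side $t/2$, with $t\ge2$, define
$$Y(Q)=\max_S\Big[\,|S|-256\,\big(t^3\,\mathrm{ex}(S)\big)^{1/4}\Big]\ge0,$$
where $S$ ranges over the sets of random cities in $Q$ with $\mathrm{ex}(S)\le t$.

**Lemma 5.** $\mathbb E\,Y(Q)=O(\log t)$.

*Proof:* If $Y(Q)\ge y\ge3$, then for some $m\ge y$ there is a path on $m$ cities of $Q$ with excess at most
$$\eta=\min\{t,\;m^4/(256^4t^3)\}.$$
We bound the volume of the set of such paths. The two ends range over volume at most $t^4$. Fix them, and let $u$ be the unit vector from the first to the last. The first $m-2$ increments $z_j$ determine the path, and they satisfy
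$$\sum(|z_j|-z_j\cdot u)\le\eta,\qquad\sum|z_j|\le2t.$$
With $\alpha=m/\eta$ and $\beta=m/t$, these increments therefore range over volume at most $e^{3m}V^{m-2}$, where
$$\begin{aligned}
V&=\int_{\mathbb R^2}e^{-\alpha(|z|-z\cdot u)-\beta|z|}\,dz
=\int_{-\pi}^{\pi}\frac{d\phi}{(\alpha(1-\cos\phi)+\beta)^2}\\
&\le\int_{-\infty}^{\infty}\frac{d\phi}{(\alpha\phi^2/5+\beta)^2}
\le\frac{4}{\alpha^{1/2}\beta^{3/2}}\le\frac4{256^2}.
\end{aligned}$$
Since $3m\le9(m-2)$ and $4e^9/256^2<1/2$, the total volume is at most $t^42^{2-m}$. Summing over $m$ gives $\Pr[Y(Q)\ge y]\le t^42^{3-y}$, which implies the lemma. ∎

*Proof of Theorem 2:* For each power of two $t$ with $2\le t<\Delta$, cover the square by a grid of $O(n/t^2)$ cells of side $t/2$. Define
$$Z_t=\sum_{Q\text{ in this grid}}(1+Y(Q)),\qquad \Xi=\sum_t tZ_t.$$
$\Xi$ does not depend on $W$, and Lemma 5 gives $\mathbb E\,\Xi=O\big(n\sum_t(\log t)/t\big)=O(n)$. We show that $C=O(n+\Xi)$ for every $W\ge W_0$.

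For $r=2,4,8,\dots$, let $N(r)$ be the number of indices $i$ with $D_i>9Kr$. Lemma 4 gives each such index a scale $t\ge r$. Charge the index to the cell $Q$ of that scale containing $v_i$. Since $Q\subseteq B(v_i,t)$ and $2\varepsilon_W\le1$,
$$|U_i\cap Q|\le(K+1)\big(256(2\varepsilon_W)^{1/4}t+Y(Q)\big)=O\big(W^{-1/8}t+Y(Q)\big).$$
Different indices with $v_i\in Q$ have different values of $|U_i\cap Q|$. So $Q$ is charged $O(W^{-1/8}t+1+Y(Q))$ times, and
$$N(r)=O\Big(\frac{nW^{-1/8}}{r}+\sum_{t\ge r}Z_t\Big).\tag{5}$$

Let $r^*$ be the power of two in $[W^2,2W^2)$. We bound the three terms of (3) with $R=9Kr^*$. The first is $O(\sqrt n)$ by Lemma 4. For the second, (5) gives
$$\begin{aligned}
\sum_i\min(D_i,R)&\le18K(n+1)+\sum_{r<r^*}9Kr\,N(r)\\
&=O\big(n+nW^{-1/8}\log W+\Xi\big)=O(n+\Xi).
\end{aligned}$$

For the third, (5) gives $|I|=N(r^*)=O((n+\Xi)/W^2)$. The cities $v_i$ with $\nu_i\ge s$ are at least $s$ apart, so for $s\le\Delta$ there are $O(n/s^2)$ of them. Hence
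$$W\sum_{i\in I}\nu_i\le W\int_0^\Delta\min\{|I|,O(n/s^2)\}\,ds=O\big(W\sqrt{n|I|}\big)=O(n+\Xi).$$
Thus $C=O(n+\Xi)$.

Finally, if $C^*\le n/10$, then some ordering of the random cities has $n-1$ increments of total length at most $n/10$. By the volume bound, this event $\mathcal E$ has probability at most
$$n\,e^{n}\Big(\int_{\mathbb R^2}e^{-10|z|}dz\Big)^{n-1}=O(n5^{-n}).$$
We always have $C\le(n+1)C^*$, and for $W<W_0$ we have $C\le W_0C^*$. So, for a suitable absolute constant $c$, we can take
$$X=W_0+c\,(1+\Xi/n)+(n+1)\mathbf 1_{\mathcal E}.\qquad∎$$

### The F bound

Let $F$ be the largest $f^W$-value selected during the search, and $g_{min}$ the least $g$-value on Open at that time. Holte et al.'s F bound and their measure of its accuracy are
$$v_F=\frac{CW}{F+(W-1)g_{min}},\qquad \rho=\frac{\log v_F-\log(C/C^*)}{\log W-\log(C/C^*)}\in[0,1],$$
with $\rho=0$ if $C/C^*=W$. They observed that $\rho$ tends to fall as $W$ grows. In our model, this and their $\sqrt W$ observation hold asymptotically in $W$, uniformly in $n$.

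**Corollary.** *In the setting of Theorem 2, for all $n$ and all $W>1$,*
$$\Pr\big[C/C^*>\sqrt W\big]\le\frac{K_0}{\sqrt W},\qquad \mathbb E\,v_F\le2K_0,\qquad \mathbb E\,\rho\le\frac2{\log_2W}+\frac{K_0}{\sqrt W}.$$

*Proof:* The first claim is Markov's inequality. Doubling the MST gives $h(start)\ge C^*/2$, so $F\ge WC^*/2$ and $v_F\le2C/C^*$. This proves the second claim. It also gives $\rho\le2/\log_2W$ whenever $C/C^*\le\sqrt W$, which proves the third. ∎

## 6 Conclusions

For wA\* with reopening and the MST heuristic on the planar Euclidean TSP, no guarantee depending on the weight alone can improve on $W$. On uniform random instances, the expected suboptimality stays bounded however large the weight and the instance become, and the F bound certifies the actual suboptimality to within a factor of two. In this domain, then, any explanation of $W$'s looseness has to use properties of the instances.

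These results have limits. The constant $K_0$ is far too large to predict the values measured at $W\le16$. The instances of Theorem 1 are very large and depend on $W$. We have not analyzed running time, search without reopening, or the industrial routing problem used by Holte et al.

## Appendix A: Combs with Long Nearest Neighbor Paths Exist

This appendix proves Lemma 2. The recursive visiting order is that of Hurkens and Woeginger (2004), which Fritsch (2020) realized on a path with spikes. The ramps below are added to obtain (C2)–(C4).

Let $\theta=3/2$. Choose an integer $k_0$ with $\eta:=16\theta^{-k_0}\le1/(100W)$, and an integer $\lambda\ge100\theta^{k_0}$.

Lay out a complete binary tree with $L\ge2$ levels on the axis, with the leaves at level 1 and the root at the origin. Place the two children at level $l$ at distance $b_l=\lambda(2^l-1)$ to the left and right of their parent. For $l'\ge l$,
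$$b_{l'}-\sum_{j=l}^{l'-1}b_j=b_l+(l'-l)\lambda.$$
So the nodes appear in in-order, at least $\lambda$ apart. Moreover, a node at level $l$ is at least $b_l+\lambda$ from every ancestor other than its parent.

In coordinates centered at a node, give it a *gate* site $(0,16)$ and a *ramp* of sites
$$r_k=(\xi_k,\min\{\eta\theta^k,16\}),\qquad \xi_k=4\theta^k-5,\qquad k=0,1,\dots$$
Let $G$ be the distance to the next node on the right, if there is one. A leaf's ramp ends at $k=k_0$, where $\xi_k\le\lambda/25$. Any other ramp ends at the first $k$ with $\xi_k>G/2$. This $k$ exceeds $k_0$ and has $\xi_k\le3G/4+5/2$. Thus every ramp ends at height 16, and sites of different nodes are at least $\lambda/5$ apart horizontally.

Order the sites recursively: left subtree, ramp, right subtree, gate. Let $o$ be the foot of the first site and let $e=(2^{L+2}\lambda,0)$, which is too far away to affect (C1). Let $A$ consist of all feet and all integer points from $o$ to $e$.

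For (C2), the site $r_k$ is at least $2\theta^{k-1}\ge\eta\theta^k$ from the other sites of its ramp. Since $|\xi_k|\ge\theta^{k-1}$, its squared distance from its gate is at least $\xi_k^2-32\eta\theta^k+256\ge256$. All other pairs are immediate.

We check (C1), (C3) and (C4) for each $p_i$. For $i=0$, we have $\ell_0=\eta$, and every point other than $o$ and $p_1$ is at least 1 from $o$. For $i\ge1$ we use the following observation. If $y_i>y_j/2$, then the foot of $p_j$ is farther from $p_i$ than $p_j$ is, so (C1) makes that foot $i$-safe. This settles (C3) in Cases 2 and 3, where $y_i=16$.

**Case 1. $p_i=r_k$ is not the end of its ramp.** Here $2\theta^k\le\ell_i\le2.1\theta^k$, which gives (C4). The observation applies to $r_{k+1}$. The horizontal distances to the other later sites are:

- at least $5\theta^k$ for the rest of the ramp;
- at least $G/2-1$ for nodes on the right, where $\xi_k\le G/2$;
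- at least $\xi_k+\lambda/5$ for nodes on the left;
- $|\xi_k|$ for the node's own gate.

All of these exceed $\ell_i$, except the last when $k\le2$. In that case the gate is more than 15 away, while $\ell_i<5$. Its foot lies between the $i$-safe points with coordinates $-4$ and $9$, which are less than 16 apart. For the leftmost node, $o$ replaces the point $-4$.

**Case 2. $p_i=r_k$ ends its ramp.** At a leaf, $p_{i+1}$ is the gate, at distance $\xi_{k_0}\in[16W,\lambda/25]$. All other later sites are at least $\lambda/5$ away. At any other node, $p_{i+1}$ is the site $r_0$ of the next node, and
$$16W\le\lambda/5\le\ell_i\le\sqrt{(G-\xi_k-1)^2+256}<G-\xi_k.$$
All other later sites are at least $G-\xi_k$ away horizontally.

**Case 3. $p_i$ is the gate of a node at level $l$.** At the root only $e$ remains, and (C4) is clear. Otherwise, the later sites on the left are gates of ancestors, and those on the right begin with the site $r_0$ of an ancestor. So all later sites not belonging to the parent are at least $b_l+\lambda-1$ away.

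For a right child, $p_{i+1}$ is the parent's gate, at distance $b_l$, and the parent has no other later site. For a left child, $p_{i+1}$ is the parent's $r_0$, at distance at most $\sqrt{(b_l-1)^2+256}<b_l$, and the parent's other sites are at least $b_l$ away. In both cases $\ell_i\ge b_l-1\ge16W$.

Case 3 gives $\sum_{j\ge1}\ell_j\ge\sum_{l<L}2^{L-l}(b_l-1)=\Omega(L2^L\lambda)$. Each node has one gate and one ramp end, both of height 16. Every other site's height is less than the horizontal step that follows it. Hence $\Lambda=O(2^L\lambda)$, and letting $L\to\infty$ proves the lemma. ∎

## Appendix B: Nearby Cities Allow a Cheap Sweep or Lie on Few Paths

This appendix proves Lemma 3. Let $T$ be an MST of $U\cup\{o\}$, rooted at $o$. We use two standard facts.

**(G1)** Any $m$ points in a disc of radius $s$ lie on a path of length $O(s\sqrt m)$ (Few 1955).

**(G2)** $T$ has bounded degree. For $x\le s$, it has $O(s^2/x^2)$ edges of length at least $x$ with an end in a given disc of radius $s$.

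To see (G2), suppose two such edges $ab$ and $a'b'$, with $|ab|\le|a'b'|$, start in one square of side $x/10$ and have directions within $15^\circ$. Then $aa'$ and $bb'$ are both shorter than $a'b'$, and one of them could replace it in $T$. So at most 24 such edges start in each such square.

For $s\ge0$, let $T_s$ be the forest that $T$ induces on the vertices in $B(v,s)$. Let $w(s)$ be its length, and let $k(s)$ be the number of *crossing* edges of $T$, those with exactly one end in the disc.

**Pieces.** For $s\in[t,3t]$ we partition $T_s$ in the manner of Frederickson's (1985) tree clusters. Mark vertices in three rounds:

1. Mark the inner ends of the crossing edges, and $o$ if it is in the disc.
2. Working upward, mark a vertex if the edges of $T_s$ reachable by descending from it, without passing through a marked vertex, have total length more than $t$.
3. Mark the lowest common ancestor of every two marked vertices in the same component.

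At most $2(k+1+w/t)$ vertices are marked.

Each component of unmarked vertices has a marked parent and, by round 3, at most one marked child. Such a component, together with its edges to these marked vertices, is a *piece*. An edge of $T_s$ between two marked vertices is also a piece. The pieces partition the edges of $T_s$, and by bounded degree there are $O(k+1+w/t)$ of them. Each piece $J$ has length $|J|\le7t$: at most $6t$ for its top edge and at most $t$ for the rest.

The *base* of a piece is its lowest marked vertex. If it has two marked vertices, the segment joining them is its *chord*. Its *saving* is $|J|$ minus the length of its chord, if any.

To *clear* a piece, delete its unmarked vertices in depth-first postorder. Each has degree at most two when deleted, and if it has two neighbors we join them. This maintains a spanning tree whose length never increases, so clearing pieces is a sweep. Clearing $J$ replaces it by its chord, if any, and takes a walk of length at most $4|J|$ from its base back to its base.

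The vertices of a piece have excess at most twice its saving. To see this, walk from one marked vertex to the other, traversing the edges off the connecting path twice, and shortcut repeated vertices. If there is only one marked vertex, traverse every edge twice.

Let $c_1\ge32$ be a sufficiently large absolute constant. There are two cases.

**Case 1. $w(s)>c_1t\sqrt{k(s)+1}$ for some $s\in[t,3t]$.** By (G1), the pieces can be listed so that the path through their bases has length
$$O\big(t\sqrt{k+1}+\sqrt{wt}\big)=O(w/\sqrt{c_1})\le w/8.$$
Cut the list into consecutive groups whose pieces have total length between $16t$ and $23t$, discarding a remainder shorter than $16t\le w/2$. By averaging, some group, of total length $w'$, has a base path of length at most $w'/4$. Clearing this group is a sweep of length at most $6t+4w'+w'/4=O(t)$.

To bound its gain, let $z$ be a base in the group of least depth in $T$. Add the group's base path to the tree obtained by clearing. Then delete the group's chords, except the one whose base is $z$, if there is one.

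The graph remains connected. Indeed, no edge on the path from $z$ to $o$ was deleted. Every other vertex can follow parent edges until it reaches $o$ or a base of the group, and each such base is connected to $z$. The gain is therefore at least $w'-w'/4-6t\ge6t$, and (a) holds.

**Case 2. $w(s)\le c_1t\sqrt{k(s)+1}$ for all $s\in[t,3t]$.** Let $\mu(s)=\int_0^s(k(x)+1)\,dx$. An edge of $T_s$ contributes at most its length to $\int_0^sk$. A crossing edge contributes at most the smaller of its length and $s$, and other edges contribute nothing. By (G2), for $s\in[t,3t]$,
$$\mu(s)\le s+w(s)+\int_0^s\min\{k(s),O(s^2/x^2)\}\,dx\le c_2t\sqrt{k(s)+1},$$
where $c_2$ is an absolute constant.

Since $\mu'=k+1$ except at finitely many points, this says that $\mu'/\mu^2\ge(c_2t)^{-2}$. Integrating over $[2t,3t]$ gives $\mu(2t)\le c_2^2t$. So some $s\in[t,2t]$ has $k(s)+1\le c_2^2$, and hence $w(s)\le c_1c_2t$.

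For this $s$ there are $O(1)$ pieces and marked vertices, so clearing all the pieces is a sweep of length $O(t)$. If their total saving is at least $\varepsilon t$, then (a) holds. Otherwise every piece has excess at most $2\varepsilon t$. The pieces and the marked vertices cover $U\cap B(v,t)$, so (b) holds. ∎
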